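# The Exact Error of Measuring Information from Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghamdi and Calmon expressed differential entropy $h(X)$ as the decreasing limit of functionals $h_n(X)$ of the first $2n$ moments. We determine the remainder for individual distributions. It is governed by a bandwidth $\lambda_n$, which can be read off the smallest eigenvalue of the moment matrix. For positive densities $p$ of finite smoothness, under regularity conditions, $h_n-h$ is asymptotic to twice the energy of $\sqrt p$ at frequencies above $\lambda_n$. For outputs of Gaussian channels with sub-Gaussian input, we find the exponent of $h_n-h$ in terms of complex zeros of densities. We also find the exponent of the polynomial MMSE for every input with all exponential moments. Finally, $h_n-h$ never decays faster than $e^{-C\sqrt n}$ unless $X$ is Gaussian.

## 1 Introduction

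The I-MMSE relation [2] writes differential entropy as an integral of the minimum mean-square error $\mathrm{mmse}(X,t)$ of estimating $X$ from $Y_t:=\sqrt tX+N$, where $N$ is an independent standard normal. Alghamdi and Calmon [1] restricted the estimator to polynomials of degree at most $n$, called the resulting error $\mathrm{pmmse}_n(X,t)$, and defined
$$h_n(X):=\frac12\int_0^\infty\Big(\mathrm{pmmse}_n(X,t)-\frac1{2\pi e+t}\Big)dt .$$
Their central result [1, Theorem 32] is that $h_n(X)\downarrow h(X)$ when $X$ is continuous and has a moment-generating function (MGF).

We sharpen this limit to asymptotic formulas for the remainder. For example,
$$h_n(X)-h(X)\sim\frac{\pi^2}{3\log^3n}\qquad\text{if $X$ is Laplace.}$$
The argument has three parts. We first show that polynomials of degree $n$ act as an ideal low-pass filter. We then measure how much of the score this filter removes at each noise level. Last, we integrate over the noise level.

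### 1.1 Overview of Main Results

Let $M_{X,n}=(\mathbb E[X^{j+k}])_{0\le j,k\le n}$ and $v=(1,i,\dots,i^n)^T$. We call
$$\lambda_n(X):=\tfrac12\log\big(v^*M_{X,n}^{-1}v\big)$$
the *bandwidth*. For the densities considered here, the smallest eigenvalue of $M_{X,n}$ is $e^{-(2+o(1))\lambda_n}$. The bandwidth is asymptotic to $\sqrt n$ for standard Gaussian tails and to $(\log n)/\pi$ for standard Laplace tails.

Our main result (Theorem 11) is the formula
$$h_n(X)-h(X)\sim2\int_{|\xi|>\lambda_n(X)}\big|\widehat{\sqrt p}(\xi)\big|^2d\xi. \tag{1}$$
It holds for densities $p$ in the class of Definition 1 whenever the integral is regularly varying in its cutoff. Without regular variation we obtain two-sided bounds, and these give an inverse theorem (Corollary 12): for $\beta\ge1$, the remainder is $O(\lambda_n^{-2\beta})$ if and only if $\sqrt p$ lies in the Besov space $B^\beta_{2,\infty}$.

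Analytic densities behave differently. The density of $Y_t$ is entire; let $\tau_t$ be the distance from its zero set to the real axis. For every nonconstant, non-Gaussian $X$ whose MGF is finite everywhere (Theorem 6),
$$\mathrm{pmmse}_n(X,t)-\mathrm{mmse}(X,t)=e^{-(2\tau_t+o(1))\lambda_n(Y_t)}. \tag{2}$$
If $X$ is also sub-Gaussian, then for every $\gamma>0$ (Theorem 10),
$$\log\big(h_n(Y_\gamma)-h(Y_\gamma)\big)=-2\inf_{0<t\le\gamma}\tau_t\lambda_n(Y_t)+o(\sqrt n). \tag{3}$$
Up to scaling, this covers every finite Gaussian mixture that is not itself Gaussian.

The scale $\sqrt n$ cannot be beaten. Every non-Gaussian $X$ with all moments and finite entropy satisfies $h_n(X)-h(X)\ge e^{-C\sqrt n}$ for some $C=C(X)$ (Theorem 9).

### 1.2 Related Literature

The closest work is [1], which gives no rate for $h_n\to h$. It shows that the left side of (2) decays faster than every power of $n$ for bounded, symmetric, unimodal inputs [1, Theorem 28]. It also shows that this gap vanishes only for Gaussian or constant inputs [1, Theorem 3]. Theorem 6 replaces the first statement by an exact exponent for a much larger class, and Theorem 9 makes the second quantitative.

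Polynomial projections of the score go back to Kagan [3]. Barron and Sheu [4] bounded the error of maximum-entropy approximation on an interval. Recent upper bounds for mean-square polynomial approximation include those of Koehler and Wu [5], who approximate band-limited functions under Carleman's condition. Bizeul and Klartag [6, 7] obtain sharp worst-case rates for Laplace and strongly log-concave weights. None of these works concerns the remainder $h_n-h$.

Several ideas that we use are classical. Hille [8] related the decay of Hermite coefficients to strips of analyticity. Ganzburg [9] related polynomial approximation with regular exponential weights to band-limited approximation. The connection between Christoffel functions and the smallest Hankel eigenvalue appears in [10, 11].

Lemma 2 uses de Branges spaces [12], and the rounding of a phase in Lemma 4 comes from Beurling–Malliavin theory (see [13]). Section 5 uses a simple form of Bony's paralinearization [14] and the standard device of almost-analytic extension.

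### 1.3 Paper Organization

Section 2 develops the bandwidth, with proofs in Appendix A. Sections 3, 4 and 5 prove (2), (3) and (1), respectively. Section 6 treats mutual information.

### 1.4 Notation

We write $z=x+iy$. The standard normal density is $\varphi$, and $N'$ is an independent copy of $N$. The densities of $X_s:=X+\sqrt sN$ and $Y_t$ are $p_s$ and $w_t$. The Fourier transform is unitary, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to Lebesgue measure.

Let $\mathscr P_n$ be the complex polynomials of degree at most $n$, where $n\ge1$. For a density $w$ with orthonormal polynomials $\pi_k$, let $\|\cdot\|_w$ be the norm of $L^2(w)$ and put
$$d_n(F;w):=\min_{q\in\mathscr P_n}\|F-q\|_w,\qquad K_n(z;w):=\sum_{k=0}^n|\pi_k(z)|^2=\max_{q\in\mathscr P_n,\ \|q\|_w=1}|q(z)|^2 .$$
Then $\lambda_n(w)=\frac12\log K_n(i;w)$ and $K_n\ge1$. Since the $\pi_k$ have real zeros, $K_n$ is even in $y$ and nondecreasing in $|y|$.

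Set $\Gamma_n(t):=\mathrm{pmmse}_n(X,t)-\mathrm{mmse}(X,t)$ and $\rho_s:=p_s'/p_s$. Tweedie's formula $\mathbb E[X\mid X_s]=X_s+s\rho_s(X_s)$ gives, with $s=1/t$,
$$\Gamma_n(t)=t^{-1}d_n(w_t'/w_t;w_t)^2=s^2d_n(\rho_s;p_s)^2. \tag{4}$$
When $h(X)$ is finite, the I-MMSE formula for entropy [2] therefore yields
$$h_n(X)-h(X)=\frac12\int_0^\infty\Gamma_n(t)\,dt=\frac12\int_0^\infty d_n(\rho_s;p_s)^2\,ds. \tag{5}$$
This difference is invariant under invertible affine maps of $X$.

### 1.5 Assumptions

All random variables are scalar. Theorems 6, 9 and 10 require no smoothness of $X$. Theorem 11 uses the following class, so it does not cover densities that vanish somewhere, such as the uniform one.

**Definition 1.** For $A\ge3$, let $\mathscr W_A$ be the set of positive, locally Lipschitz densities $p$ on $\mathbb R$ for which $V:=\log(A/p)$ satisfies
$$V\ge1,\qquad|V'|\le A\sqrt V\ \text{ a.e.},\qquad\int e^{|x|/A}p(x)\,dx\le A .$$
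Let $\mathscr W:=\bigcup_A\mathscr W_A$.

Thus $\mathscr W$ consists of the bounded densities with an MGF whose score is $O(\sqrt{1+|\log p|})$. No symmetry, convexity or precise tail asymptotics is assumed.

## 2 The Bandwidth of a Moment Matrix

In Lemmas 1, 2 and 4, constants depend only on $A$ and on the parameters indicated.

**Lemma 1.** *Let $p\in\mathscr W_A$ be the density of $X$, and let $0<\theta<1$.*

1. *We have $c|x|\le V(x)\le C(1+x^2)$ and $V(x)\le\frac{V(x')}{\theta}+\frac{A^2(x-x')^2}{4(1-\theta)}$.*
2. *The densities $p_s$, $0\le s\le1$, lie in a single class $\mathscr W_{A'}$. For any input with an MGF and any $\gamma$, the same is true of $w_t$, $0\le t\le\gamma$.*
3. *With $\theta_s:=1/(1+A^2s)$, we have $p_s\le2Ae^{-\theta_sV}$ for all $s$. For $s\le1$, we have $p\le C_\theta\,p_s^\theta$.*

*Proof.* See Appendix A.1. ∎

The next lemma says that polynomials grow off the real axis like functions of exponential type $\lambda_n$.

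**Lemma 2.** *Let $p\in\mathscr W_A$ and $\lambda=\lambda_n(p)\ge1$. There is a polynomial $B$ of degree $n+1$, with all zeros in the open lower half-plane and $|B(i)|=e^\lambda$, such that for $y>0$,*
$$yK_n(z;p)\le|B(z)|^2\le\tfrac14|z+i|^2K_n(z;p). \tag{6}$$
*If also $1+|z|\le\lambda/4$, then with $R=\sqrt{\lambda(1+|z|)}$,*
$$-C(yR+1/y)\le\log|B(z)|-\lambda y\le C\big(yR+V(x)+\log(1+1/y)\big). \tag{7}$$
*For every real $x$ and $\varepsilon>0$, with $y_x=1/(\lambda(1+x^2))$,*
$$|B(x+iy_x)|^2\le C_\varepsilon\lambda\, e^{(1+\varepsilon)V(x)}. \tag{8}$$

*Proof.* See Appendix A.2. ∎

**Corollary 3.** *If $X$ has density $p\in\mathscr W$, then $\lambda_n\to\infty$ and, uniformly on compact subsets of $\mathbb C$,*
$$\log K_n(z;p)=2\lambda_n|y|+O(\sqrt{\lambda_n}). \tag{9}$$
*Moreover, $\lambda_{n+1}\sim\lambda_n$, and $\lambda_n(aX)\sim\lambda_n(X)/a$ for $a>0$. The smallest eigenvalue of $M_{X,n}$ is $e^{-2\lambda_n+O(\sqrt{\lambda_n})}$.*

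*Proof.* See Appendix A.3. ∎

If $p\le Cw$, then $\lambda_n(p)\ge\lambda_n(w)-\frac12\log C$. Bandwidths can therefore be computed by comparison.

**Example 1.** The asymptotics of Hermite polynomials off the real axis [15, §§8.22–8.23] give $\lambda_n(\varphi)\sim\sqrt n$. By comparison and scaling, $-\log p(x)\sim x^2/(2\sigma^2)$ as $|x|\to\infty$ implies $\lambda_n(p)\sim\sqrt n/\sigma$.

**Example 2.** The orthonormal polynomials of $1/(2\cosh(\pi x/2))$ are Meixner–Pollaczek polynomials, with generating function $\sum_k\pi_k(x)u^k=e^{x\arctan u}/\sqrt{1+u^2}$. At $x=i$ this equals $1/(1-iu)$, so $K_n(i)=n+1$. Hence $\lambda_n(p)\sim(\log n)/\pi$ whenever $p(x)\asymp e^{-|x|}$.

Adding noise makes the tails heavier. The next lemma bounds the resulting loss of bandwidth.

**Lemma 4.** *In the setting of Lemma 2, let $0<\varepsilon<1$ and $0<\theta\le1$, and let $w\le ae^{-\theta V}$ be a density. For $y>0$,*
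$$K_n(z;w)\ge c_{\varepsilon,a}\,\frac{\theta^9y^2}{\lambda^3|z+i|^4}\,|B(z)|^{2(1-\varepsilon)\theta}.$$
*In particular, $\lambda_n(w)\ge(1-\varepsilon)\theta\lambda-C_{\varepsilon,a}\log(2\lambda/\theta)$.*

*Proof.* See Appendix A.4. ∎

Lower bounds on $K_n$ give approximation theorems. Put $\chi_R(x):=\Pr(|x+N|\le R)$.

**Lemma 5.** *Let $w$ have all moments, and let $F$ be analytic on $|y|\le b$ with $|F(z)|\le a(1+x^2)$. For $R\ge1$,*
$$d_n(F;w)\le\|(1-\chi_R)F\|_w+Ca\Big(R^3\max_{|x|\le2R}K_n(x+ib;w)^{-1/2}+e^{-R^2/4}\Big),$$
*where $C$ depends only on positive upper and lower bounds for $b$.*

*Proof.* See Appendix A.5. ∎

## 3 The Exact Exponent of the PMMSE in Gaussian Channels

In Sections 3 and 4, $X$ is neither Gaussian nor constant. The density $w_t(z)=\mathbb E[\varphi(z-\sqrt tX)]$ is entire and satisfies $|w_t(z)|\le e^{y^2/2}/\sqrt{2\pi}$. If it had no zeros, Hadamard's theorem would make it the exponential of a quadratic, and $X$ would be Gaussian or constant. Thus, for $t>0$,
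$$\tau_t:=\inf\{|\mathrm{Im}\,z|:w_t(z)=0\}<\infty .$$
By Hurwitz's theorem, $t\mapsto\tau_t$ is upper semicontinuous.

**Theorem 6.** *If the MGF of $X$ is finite everywhere, then for every $t>0$,*
$$\lim_{n\to\infty}\frac{\log\Gamma_n(t)}{\lambda_n(Y_t)}=-2\tau_t .$$

**Example 3.** Let $|X|\le M$. By Example 1, $\Gamma_n(t)=e^{-(2\tau_t+o(1))\sqrt n}$. Here $\tau_t\ge\pi/(2M\sqrt t)$, because $\mathbb E[e^{\sqrt tzX-tX^2/2}]$ has positive real part for smaller $|y|$. Equality holds when $X$ is uniform on $\{\pm M\}$, so this input has the smallest exponent under a peak constraint.

By (4), Theorem 6 follows from the next two lemmas, since every zero of $w_t$ is a pole of $w_t'/w_t$.

**Lemma 7.** *Let the MGF of $X$ be finite everywhere, and fix $\gamma,b_0,\varepsilon>0$. There is a $C$ such that, for all $n$ and $0<t\le\gamma$,*
$$d_n(w_t'/w_t;w_t)\le C\exp\big(-(\min(\tau_t,b_0)-2\varepsilon)\lambda_n(Y_t)\big).$$

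*Proof.* Write $F=w_t'/w_t$, $\lambda=\lambda_n(Y_t)$ and $b=\min(\tau_t,b_0)-\varepsilon$. Since $F(Y_t)=-\mathbb E[N\mid Y_t]$, we have $\|F\|_{w_t}\le1$. We may therefore assume that $b\ge\varepsilon$ and that $\lambda$ is large.

The function $b_0^2/2-\log|w_t|$ is positive and harmonic on $|y|<b+\varepsilon$. By Lemma 1, it is at most $C(1+x^2)$ on the real axis. Harnack's inequality and the gradient bound for positive harmonic functions give $|F(z)|\le C(1+x^2)$ on $|y|\le b$.

Apply Lemma 5 with $R=\delta\lambda$. For a small fixed $\delta$, (6) and (7) give
$$K_n(x+ib;w_t)^{1/2}\ge e^{(b-\varepsilon/2)\lambda}\qquad(|x|\le2R).$$
Since all exponential moments are finite,
$$\|(1-\chi_R)F\|_{w_t}^2\le C\,\mathbb E\big[(1+Y_t^2)^2\,1\{|Y_t+N'|>\delta\lambda\}\big]\le Ce^{-2b_0\lambda}.$$
Each term in Lemma 5 is thus $O(e^{-(b-\varepsilon)\lambda})$, uniformly in $t$. ∎

**Lemma 8.** *Let $w\in\mathscr W$, and let $F\in L^2(w)$ be meromorphic on $\mathbb C$ with a pole at $z_0$, where $y_0:=\mathrm{Im}\,z_0>0$. Then $d_n(F;w)\ge e^{-(y_0+o(1))\lambda_n(w)}$.*

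*Proof.* Write $F=F_1/F_2$, with $F_1,F_2$ entire and $F_2(z_0)=0\ne F_1(z_0)$. Let $q_n$ be the best approximant, so that $\|q_n\|_w\le\|F\|_w$. Put
$$H_n(z):=\big(F_1(z)-F_2(z)q_n(z)\big)e^{i\lambda_nz}.$$
Then $|H_n(z_0)|=|F_1(z_0)|e^{-\lambda_ny_0}$.

Fix $R>|z_0|$. On the upper half-disc of radius $R$, (9) gives $\log|H_n|\le O(\sqrt{\lambda_n})$. On its diameter, $\int_{-R}^R|H_n|^2\le C_R\,d_n(F;w)^2$.

Let $\omega$ be the harmonic measure of the diameter seen from $z_0$. This measure has density at most $1/(\pi y_0)$ there. Subharmonicity and Jensen's inequality give
$$-\lambda_ny_0\le\omega\log d_n(F;w)+O(\sqrt{\lambda_n}).$$
Let $n\to\infty$ and then $R\to\infty$, so that $\omega\to1$. ∎

## 4 Entropy from Moments: The Exact Exponent

We begin with a lower bound that needs no tail condition beyond finite moments.

**Theorem 9.** *If $X$ has all moments, then $\Gamma_n(t)\ge e^{-(2\tau_t+o(1))\sqrt n}$ for every $t>0$. If also $h(X)$ is finite, then*
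$$\liminf_{n\to\infty}\frac{\log(h_n(X)-h(X))}{\sqrt n}\ge-2\inf_{t>0}\tau_t>-\infty .$$

*Proof.* We have $w_t(x)\ge ce^{-(|x|+C)^2/2}$. Hence $w_t$ dominates a multiple of the $\mathcal N(0,1-\varepsilon)$ density, for every $\varepsilon\in(0,1)$. Lemma 8 with that weight, Example 1 and (4) give the first claim.

Now let $b>\inf_t\tau_t$. By upper semicontinuity, $\tau_t<b$ on an interval. At each point of this interval, $\Gamma_n(t)\ge e^{-2b\sqrt n}$ for all $n\ge n_0(t)$. By countable additivity, a single $n_0$ works on a set of positive measure. Integrate over this set in (5). ∎

**Theorem 10.** *If $\mathbb E[e^{aX^2}]<\infty$ for some $a>0$, then (3) holds for every $\gamma>0$.*

*Proof.* Since $Y_\gamma=\sqrt\gamma X_{1/\gamma}$, equations (4) and (5) give
$$h_n(Y_\gamma)-h(Y_\gamma)=\frac12\int_0^\gamma\Gamma_n(t)\,dt .$$
Write $\lambda_n(t):=\lambda_n(Y_t)$. For $0<\theta<1$,
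$$(x-\sqrt{t'}X)^2\ge\theta(x-\sqrt tX)^2-\frac{\theta}{1-\theta}(\sqrt t-\sqrt{t'})^2X^2. \tag{10}$$
Taking $t=0$ and $\theta$ small bounds all $w_{t'}$, $t'\le\gamma$, by a multiple of one Gaussian density. Jensen's inequality gives a similar bound from below. Hence $c\sqrt n\le\lambda_n(t)\le C\sqrt n$ on $[0,\gamma]$ for large $n$.

For $\theta$ near $1$, (10) and Hölder's inequality give $w_{t'}\le Cw_t^\theta$ whenever $|t-t'|$ is small enough. By Lemma 4, each $\varepsilon\in(0,1)$ therefore has a $\delta>0$ such that, for large $n$,
$$|\lambda_n(t)-\lambda_n(t')|\le\varepsilon\sqrt n\qquad\text{whenever }|t-t'|\le2\delta. \tag{11}$$
Put $m_n:=\inf_{0<t\le\gamma}\tau_t\lambda_n(t)$, so that $m_n=O(\sqrt n)$. Fix $b_0$ with $b_0c\sqrt n\ge m_n+1$ for large $n$.

For the upper bound, Lemma 7 and (4) give $t\Gamma_n(t)\le\Delta_n:=C_\varepsilon e^{-2m_n+C\varepsilon\sqrt n}$. Since also $\Gamma_n\le\mathrm{Var}(X)$,
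$$\int_0^\gamma\Gamma_n\le\Delta_n\big(\mathrm{Var}(X)+\log_+(\gamma/\Delta_n)\big)\le C_\varepsilon\sqrt n\,\Delta_n .$$

For the lower bound, partition $(0,\gamma]$ into finitely many intervals $J$ of length at most $\delta$, and put $\tau_J:=\inf_{t\in J}\tau_t$. The points of $(0,\gamma]$ within $\delta$ of $J$ at which $\tau_t<\tau_J+\varepsilon$ include an interval. By Theorem 6 and countable additivity,
$$\Gamma_n(t)\ge e^{-2(\tau_J+\varepsilon)\lambda_n(t)}$$
holds for all large $n$ on a fixed subset of that interval of positive measure.

Choose $t_n$ with $\tau_{t_n}\lambda_n(t_n)\le m_n+1$, and use the $J$ containing $t_n$. Then $\tau_J\le\tau_{t_n}\le b_0$, so (11) gives $\int_0^\gamma\Gamma_n\ge c_\varepsilon e^{-2m_n-C\varepsilon\sqrt n}$. Since $\varepsilon$ is arbitrary, (3) follows. ∎

**Remark 1.** Let $X$ be a finite Gaussian mixture with largest component variance $\sigma^2$, or let $X$ be bounded and set $\sigma=0$. By Example 1 and (11),
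$$\lim_{n\to\infty}\frac{\log(h_n(Y_\gamma)-h(Y_\gamma))}{\sqrt n}=-2\inf_{0<t\le\gamma}\frac{\tau_t}{\sqrt{1+\sigma^2t}} .$$

## 5 Entropy from Moments: The Exact Constant

Let $X$ have density $p\in\mathscr W$. Put $\psi:=\sqrt p$, $\lambda_n:=\lambda_n(X)$ and
$$T(\nu):=\int_{|\xi|>\nu}|\widehat\psi(\xi)|^2d\xi .$$
By Definition 1 and Lemma 1, $\psi'\in L^1\cap L^2$. Hence $T(\nu)=O(\nu^{-2})$ always holds.

**Theorem 11.** *Suppose that $T(\nu)=O(\nu^{-2\beta})$ with $\beta\ge1$. For each $\varepsilon\in(0,1)$ there is a $C$ such that, for large $n$,*
$$\sqrt{2T((1+\varepsilon)\lambda_n)}-\frac{C}{\lambda_n^{\beta+1/2}}\le\sqrt{h_n(X)-h(X)}\le\sqrt{2T((1-\varepsilon)\lambda_n)}+\frac{C}{\lambda_n^{\beta+1/2}}. \tag{12}$$
*If $T$ is regularly varying at infinity, then $h_n(X)-h(X)\sim2T(\lambda_n)$.*

We record two consequences before the proof.

**Corollary 12.** *For $p\in\mathscr W$ and $\beta\ge1$, we have $h_n(X)-h(X)=O(\lambda_n^{-2\beta})$ if and only if $T(\nu)=O(\nu^{-2\beta})$, that is, if and only if $\sqrt p\in B^\beta_{2,\infty}$.*

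*Proof.* Sufficiency follows from (12). For necessity, suppose that $T(\nu)=O(\nu^{-2\beta'})$ with $\beta'\ge1$. The lower bound in (12), monotonicity of $T$ and $\lambda_{n+1}\sim\lambda_n$ improve $\beta'$ to $\min(\beta,\beta'+\frac12)$. Iterate from $\beta'=1$. ∎

**Example 4.** Suppose that $p\in\mathscr W$ is piecewise $C^2$, that $p'$ has nonzero jumps $a_j$ at finitely many points $x_j$, and that $\psi''$ is square integrable off these points. Then $-\sqrt{2\pi}\,\xi^2\widehat\psi(\xi)$ equals $\sum_ja_je^{-i\xi x_j}/(2\sqrt{p(x_j)})$ plus an $L^2$ function. That function and the cross terms contribute $o(\nu^{-3})$ to $T(\nu)$. Therefore
$$h_n(X)-h(X)\sim\frac1{6\pi\lambda_n^3}\sum_j\frac{a_j^2}{p(x_j)}. \tag{13}$$
For $p(x)=e^{-|x|}/2$, Example 2 turns the right side into $\pi^2/(3\log^3n)$.

### 5.1 Setup for the Proof of Theorem 11

Constants may now depend on $p,\beta,\varepsilon$, but not on $n$ or $s$. Take $n$ large and set
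$$\lambda:=\lambda_n,\qquad\eta:=\frac1{4(\beta+1)},\qquad\mu:=\lambda^{1-\eta},\qquad\kappa:=\lambda^{-8(\beta+2)},\qquad\ell:=\log\lambda .$$

Let $G_sF(x):=\mathbb E[F(x+\sqrt sN)]$. Let $\Pi_\nu$ be the projection onto frequencies $|\xi|>\nu$. Let $L_\nu$ be convolution with the kernel whose Fourier multiplier is $m(\xi/\nu)$. Here $m:\mathbb R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$.

A quantity is *negligible* if it is $O(\lambda^{-k})$ for every $k$. A function $F$, depending on $n$ and $s$, is *slow* if $\|F^{(k)}\|_\infty\le C_k\lambda^C\mu^k$ for all $k\ge0$, with $C$ independent of $k$.

**Lemma 13.** *Fix $\delta\in(0,1)$, and let $s\le\lambda^{\eta/2}$.*

1. *If $\|F\|_\infty\le\lambda^C$ and $F$ has spectrum in $|\xi|\le(1-\delta)\theta_s\lambda$, then $d_n(F;p_s)$ is negligible.*
2. *If $F$ is slow and $\nu_0:=\lambda^{1-3\eta/4}$, then $\|F-L_{\nu_0}F\|_\infty$ and $d_n(F;p_s)$ are negligible.*

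*Proof.* In the first case $F$ is entire, and $|F(z)|\le\lambda^Ce^{(1-\delta)\theta_s\lambda}$ on $|y|\le1$. Apply Lemma 5 with $b=1$ and $R=\lambda^{2/3}$. By Lemma 1, Lemma 4 and (7), for $|x|\le2R$,
$$K_n(x+i;p_s)^{1/2}\ge\lambda^{-C}e^{(1-\delta/2-o(1))\theta_s\lambda}.$$
Consequently,
$$d_n(F;p_s)\le\lambda^C\Big(\Pr(|X_s+N'|>R)^{1/2}+e^{-\delta\theta_s\lambda/3}+e^{\lambda-R^2/4}\Big).$$
This is negligible because $X$ has an MGF and $\theta_s\lambda\ge c\lambda^{1-\eta/2}$.

In the second case, the kernel of $L_{\nu_0}$ has vanishing moments of all positive orders. Taylor's theorem gives $\|F-L_{\nu_0}F\|_\infty\le C_k\lambda^C(\mu/\nu_0)^k$, which is negligible. The first part applies to $L_{\nu_0}F$, since $\nu_0=o(\theta_s\lambda)$. ∎

To avoid dividing by small values of $p$, define
$$f:=\sqrt{p+\kappa^2},\qquad\tilde\rho_s:=(\log G_sf^2)'=\frac{p_s'}{p_s+\kappa^2}.$$
Definition 1 gives $\kappa\le f\le C$ and $|f'|\le\ell f$. Also $|f'-\psi'|\le|\psi'|\min(1,\kappa/\psi)$, so
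$$\|f'-\psi'\|_2^2\le\kappa\int(\psi')^2/\psi\le C\kappa. \tag{14}$$

Appendix A.1 shows that $\rho_s^2\le A^2\log(A/p_s)$ for all $s$. Combining this with $(\kappa^2/(p_s+\kappa^2))^2\le(\kappa^2/p_s)^{1/4}$ gives
$$\|\rho_s-\tilde\rho_s\|_{p_s}^2\le C\sqrt\kappa\int\sqrt{p_s}\le C\sqrt{\kappa(1+s)}. \tag{15}$$

For $s\le\mu^{-2}$, the bound $|f'|\le\ell f$ implies
$$\Big|\frac{f(x+\sqrt sN)}{f(x)}-1\Big|\le\frac\ell\mu e^{2|N|},\qquad G_sf^2=f^2\big(1+O(\ell/\mu)\big). \tag{16}$$

### 5.2 Proof of Theorem 11

We first discard the noise levels $s>\mu^{-2}$. At the remaining levels, we linearize the score and bound its distance to $\mathscr P_n$ from both sides.

#### 5.2.1 Large Noise

At $s=\mu^{-2}$, differentiating the Gaussian kernel and using (16) gives $|(G_sf^2)^{(k)}|\le C_k\mu^kG_sf^2$. Further convolution preserves this inequality. Hence $\tilde\rho_s$ is slow for $s\ge\mu^{-2}$. By Lemma 13 and (15), the range $\mu^{-2}\le s\le\lambda^{\eta/2}$ contributes $O(\lambda^{-2\beta-1})$ to (5).

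For larger $s$, we use the fact that $\Gamma_k(t)=O(t^{k+1})$ as $t\to0$, for each fixed $k$. To prove it, note that
$$\mathbb E[X\mid Y_t]=\Psi(\sqrt tY_t,t),\qquad\Psi(a,b):=\frac{\mathbb E[Xe^{aX-bX^2/2}]}{\mathbb E[e^{aX-bX^2/2}]}.$$
The function $\Psi$ is smooth on $[-a_0,a_0]\times[0,1]$ for some $a_0>0$. Its Taylor polynomial of order $k$ at the origin gives an estimator of degree at most $k$. This estimator differs from $\mathbb E[X\mid Y_t]$ by $O(t^{(k+1)/2}(1+|Y_t|)^{k+1})$ when $|\sqrt tY_t|\le a_0$. The complementary event has probability $O(t^j)$ for every $j$, and both estimators have bounded fourth moments. The fact follows.

For $n\ge k$ we have $\Gamma_n\le\Gamma_k$, so the range $t\le\lambda^{-\eta/2}$ is negligible in (5). Therefore
$$h_n(X)-h(X)=\frac12\int_0^{\mu^{-2}}d_n(\rho_s;p_s)^2ds+O(\lambda^{-2\beta-1}). \tag{17}$$

#### 5.2.2 Linearization of the Score

From now on, $0<s\le\mu^{-2}$. Write $f=g+r$ with $g:=L_\mu f$. Then
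$$|r|\le C(\ell/\mu)f,\qquad|g^{(k)}|\le C_k\ell\mu^{k-1}f\quad(k\ge1). \tag{18}$$
To see this, use $|f'|\le\ell f$ for shifts of size at most $1/\ell$ in the convolution. Larger shifts contribute a negligible amount, because the kernel is a Schwartz function and $f$ is bounded. That amount is absorbed since $f\ge\kappa$.

By (16) and (18),
$$p_s+\kappa^2=g^2\big(1+O(\ell/\mu)\big). \tag{19}$$
It also follows from (18) that $1/g$ and $S:=(\log G_sg^2)'$ are slow, and that $|S|\le C\ell$.

The function $r$ lies in $L^2$ and has spectrum in $|\xi|\ge\mu$. By (14),
$$\mu\|r\|_2\le\|r'\|_2\le\|\Pi_\mu\psi'\|_2+C\sqrt\kappa\le C\mu^{1-\beta}. \tag{20}$$
The last step is a dyadic sum if $\beta>1$, and uses $\psi'\in L^2$ if $\beta=1$.

Since $ff'-gg'=fr'+rg'$ and $f^2-g^2=r(f+g)$, we have the identity
$$\tilde\rho_s-S=\frac{2G_s(fr'+rg')-S\,G_s(r(f+g))}{G_sf^2}.$$
Put $u_s:=2G_sr'$ and $\mathcal MF(x):=\mathbb E[e^{2|N|}|F(x+\sqrt sN)|]$. By (16) and (18),
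$$|g(\tilde\rho_s-S)-u_s|\le C\ell\big(\mu^{-1}\mathcal Mr'+\mathcal Mr\big).$$
The operator $\mathcal M$ is bounded on $L^2$, uniformly in $s$. Combining (15), (19), (20) and Lemma 13 for $S$, we obtain
$$d_n(\rho_s;p_s)=d_n(u_s/g;p_s)+O(\ell\mu^{-\beta}). \tag{21}$$
Note also that $\|u_s\|_2\le C\mu^{1-\beta}$. Factors $1+O(\ell/\mu)$ below therefore cost only $O(\ell\mu^{-\beta})$.

#### 5.2.3 Low Frequencies Are Captured

Let $v_s:=u_s-\Pi_{(1-\varepsilon)\lambda}u_s$, so that $\|v_s\|_\infty\le C\sqrt\lambda$. Since $1/g$ is slow, $v_s/g$ differs negligibly in the uniform norm from $v_sL_{\nu_0}(1/g)$. This product has spectrum in
$$|\xi|\le(1-\varepsilon)\lambda+2\nu_0\le(1-\varepsilon/2)\theta_s\lambda .$$
By Lemma 13, $d_n(v_s/g;p_s)$ is negligible. Hence (19) gives
$$d_n(u_s/g;p_s)\le\|\Pi_{(1-\varepsilon)\lambda}u_s\|_2+O(\ell\mu^{-\beta}). \tag{22}$$

#### 5.2.4 High Frequencies Are Missed

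Let $q\in\mathscr P_n$ be the best approximant of $u_s/g$ in $L^2(p_s)$, so that $\|q\|_{p_s}\le C$. Fix a smooth $\zeta_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$\zeta:=\zeta_0(g/\sqrt\kappa),\qquad a:=\zeta g .$$
By (18), $\|a^{(k)}\|_\infty\le C_k\mu^k$.

On the support of $\zeta$, (19) gives $p_s=g^2(1+O(\ell/\mu))\ge\kappa/2$. Thus $\log(1/p_s(x))$ and, by Lemma 1, $|x|$ are $O(\ell)$ there. Lemma 4, applied in both directions with the comparisons in Lemma 1, gives $\lambda_n(p_s)\sim\lambda$ uniformly in $s\le\mu^{-2}$. Apply (6) and (7) to $p_s$, using monotonicity of $K_n$ for $|y|<1/\lambda$. This yields
$$|q(x+iy)|\le\lambda^Ce^{(1+\varepsilon/2)\lambda|y|}\qquad(x\in\operatorname{supp}\zeta,\ |y|\le1). \tag{23}$$

We claim that $\|\Pi_{(1+\varepsilon)\lambda}(aq)\|_2$ is negligible. Fix $k\ge1$ and $|\xi|\ge(1+\varepsilon)\lambda$, and set
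$$H(z):=q(z)e^{-i\xi z},\qquad Q(y):=\int\sum_{j=0}^k\frac{(iy)^j}{j!}a^{(j)}(x)\,H(x+iy)\,dx .$$
Since $\partial_yH=i\partial_xH$, integration by parts gives
$$Q'(y)=-i\frac{(iy)^k}{k!}\int a^{(k+1)}(x)H(x+iy)\,dx .$$
For $y$ between $0$ and $-\operatorname{sgn}\xi$, (23) gives $|H|\le\lambda^Ce^{-c|\xi y|}$ on the support of $a$. Integrating $Q'$ over this range,
$$|Q(0)|\le C_k\lambda^C\big(\mu^ke^{-c|\xi|}+(\mu/|\xi|)^{k+1}\big)\le C_k\lambda^C(\mu/|\xi|)^k .$$
Since $Q(0)=\sqrt{2\pi}\,\widehat{aq}(\xi)$ and $k$ is arbitrary, the claim follows.

Where $\zeta\ne1$, we have $|u_s|\le C\ell f\le C\ell\sqrt\kappa$. Also $\|u_s\|_1\le C\|\psi'\|_1$. Therefore $\|(1-\zeta)u_s\|_2^2\le C\ell\sqrt\kappa$, and
$$d_n(u_s/g;p_s)\ge\big(1-O(\ell/\mu)\big)\|\zeta u_s-aq\|_2\ge\|\Pi_{(1+\varepsilon)\lambda}u_s\|_2-O(\ell\mu^{-\beta}). \tag{24}$$

#### 5.2.5 Integration over the Noise Level

Let $\nu=(1\pm\varepsilon)\lambda$, which exceeds $2\mu$. By (14), $\Pi_\nu u_s$ is within $C\sqrt\kappa$ of $2\Pi_\nu G_s\psi'$ in $L^2$. Plancherel's theorem gives
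$$\frac12\int_0^{\mu^{-2}}\|2\Pi_\nu G_s\psi'\|_2^2\,ds=2\int_{|\xi|>\nu}\big(1-e^{-\xi^2/\mu^2}\big)|\widehat\psi(\xi)|^2d\xi ,$$
which differs negligibly from $2T(\nu)$.

Insert (21), (22) and (24) into (17), and use the triangle inequality in $L^2(0,\mu^{-2})$. The error terms have norm $O(\ell\mu^{-\beta-1})=O(\lambda^{-\beta-1/2})$. This proves (12).

Finally, let $T$ be regularly varying with index $-2\beta_0$. Then $\beta_0\ge1$. Apply (12) with $\beta=\max(1,\beta_0-\frac14)$, for which $\lambda^{-\beta-1/2}=o(\sqrt{T(\lambda)})$. Letting $\varepsilon\to0$ gives $h_n(X)-h(X)\sim2T(\lambda_n)$. ∎

## 6 The Error in the Formula for Mutual Information

For finitely supported $X$, the approximant of $I(X;Y)$ in [1, Theorem 34] is
$$I_n(X;Y)=h_n(Y)-\sum_xP_X(x)\,h_n(Y\mid X=x).$$
The size and the sign of its error both depend on the noise.

**Corollary 14.** *Let $X$ be nonconstant with finite support.*

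1. *For $Y=\sqrt\gamma X+N$,*
$$I_n(X;Y)-I(X;Y)=\exp\Big(-\big(2\inf_{0<t\le\gamma}\tau_t+o(1)\big)\sqrt n\Big).$$
*If $X$ is uniform on $\{\pm1\}$, this equals $e^{-(\pi+o(1))\sqrt{n/\gamma}}$.*
2. *For $Y=X+Z$, with $Z$ independent of $X$ and of density $e^{-|z|}/2$,*
$$I(X;Y)-I_n(X;Y)\sim\frac{\pi^2}{3\log^3n}\sum_xP_X(x)\Pr(X\ne x\mid Y=x).$$

*Proof.* In the first case the conditional laws are Gaussian, and $h_n$ is exact for them. Apply Remark 1 and Example 3.

In the second case, $p_Y\in\mathscr W$ and $p_Y(y)\asymp e^{-|y|}$. The derivative $p_Y'$ jumps by $-P_X(x)$ at each $x$. Apply (13) and Example 2 to $Y$ and to $Z$, and use $\Pr(X=x\mid Y=x)=P_X(x)/(2p_Y(x))$. ∎

## Appendix A: Proofs of Section 2

### A.1 Proof of Lemma 1

The function $\sqrt V$ is $(A/2)$-Lipschitz, which gives the last inequality in part 1. Markov's inequality gives a point $x_0$ with $|x_0|\le C$ and $p(x_0)\ge c$, so $V(x)\le C(1+x^2)$. On $[x-1,x+1]$ we have $V\le2V(x)+C$, so the moment condition gives $e^{|x|/A-2V(x)}\le C$. Together with $V\ge1$, this yields $V(x)\ge c|x|$.

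For part 2, the first two conditions in Definition 1 read $p\le A/e$ and $|p'|\le Ap\sqrt{\log(A/p)}$. The last expression is concave in $p$. By Jensen's inequality, both conditions survive convolution with any probability measure. Apply this to $p$ and to $\varphi$. The exponential moments are uniformly bounded on the stated ranges.

For part 3, apply part 1 with $\theta=\theta_s$ to get $V(x+\sqrt sN)\ge\theta_sV(x)-N^2/4$. Since $\mathbb E[e^{N^2/4}]=\sqrt2$, the first bound follows. For $s\le1$ and $|N|\le1$, we have $V(x+\sqrt sN)\le V(x)/\theta+C_\theta$, which gives the second. ∎

### A.2 Proof of Lemma 2

Write $K=K_n(\cdot\,;p)$ and $D(z,z'):=(z-z')\sum_{k\le n}\pi_k(z)\pi_k(z')$. By the Christoffel–Darboux formula, $D(z,z')$ is a constant multiple of $\pi_{n+1}(z)\pi_n(z')-\pi_n(z)\pi_{n+1}(z')$. Such determinants satisfy
$$D(z,\bar z)D(i,-i)=D(z,i)D(\bar z,-i)-D(z,-i)D(\bar z,i).$$
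With $B(z):=D(z,-i)/(2\sqrt{K(i)})$, this reads
$$yK(z)=|B(z)|^2-|B(\bar z)|^2. \tag{25}$$
The polynomial $q_0:=2B/(z+i)$ has degree $n$ and satisfies $\|q_0\|_p=1$ and $|q_0(i)|=e^\lambda$. This proves (6) and $|B(i)|=e^\lambda$. The bound $|B(z)|^2\ge y$ excludes zeros in the closed upper half-plane.

We use the following case of [12, Theorem 19]. If $B$ has degree $n+1$ and all its zeros lie in the open lower half-plane, then $\mathscr P_n$ with norm $\|q/B\|_2$ has a reproducing kernel with diagonal $(|B(z)|^2-|B(\bar z)|^2)/(4\pi y)$. The diagonal determines the kernel, and hence the norm. By (25), $\|q/B\|_2^2=4\pi\|q\|_p^2$. In particular, $\int|B|^{-2}=4\pi$.

Let $U:=\log|B|$ on $\mathbb R$, with positive and negative parts $U_\pm$. Let $\mathcal P_z$ denote the Poisson integral at $z$, so that $\log|B(z)|=\mathcal P_z[U]$. Since $U_-\le\frac12|B|^{-2}$,
$$0\le\mathcal P_z[U_-]\le2/y,\qquad\lambda\le\mathcal P_i[U_+]\le\lambda+2. \tag{26}$$
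Also, for real $u$,
$$U_+(u)\le\tfrac12V(u)+\log|u+i|+\tfrac12\log\big(1+|q_0(u)|^2p(u)\big). \tag{27}$$
By Jensen's inequality, the last term has Poisson integral at most $\frac12\log(1+1/y)$.

To prove (7), split $U_+$ at $|u|=R$, noting that $R\ge2(1+|z|)$. By Lemma 1, the first two terms in (27) are at most $C(V(x)+(u-x)^2)$. Therefore
$$0\le\mathcal P_z[U_+1_{|u|\le R}]\le C\big(V(x)+yR+\log(1+1/y)\big).$$
The same estimate at the point $i$, together with (26), gives $\mathcal P_i[U_+1_{|u|>R}]=\lambda+O(R)$. For $|u|>R$, the ratio of the Poisson kernels at $z$ and at $i$ is $y(1+O((1+|z|)/R))$. Since $\lambda(1+|z|)/R=R$, we get
$$\mathcal P_z[U_+1_{|u|>R}]=y(\lambda+O(R)).$$
Adding the two parts and using (26) proves (7).

To prove (8), take $y=y_x$ and split at $|u-x|=1$. On $|u-x|>1$, the ratio of the kernels is at most $Cy_x(1+x^2)=C/\lambda$, so this part contributes $O(1)$. By (27) and Lemma 1, the other part contributes at most
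$$\tfrac12(1+\varepsilon/2)V(x)+\tfrac12\log\lambda+C\log(2+|x|)+C_\varepsilon .$$
The bound $V(x)\ge c|x|$ absorbs the term $C\log(2+|x|)$. ∎

### A.3 Proof of Corollary 3

A distribution with an MGF is determined by its moments. For such distributions $\sum_k|\pi_k(i)|^2=\infty$ [16, Chapter 2], so $\lambda_n\to\infty$.

For $|y|\ge\lambda_n^{-1/2}$, (9) follows from (6) and (7). For smaller $|y|$, use $K_n\ge1$ and monotonicity. Taking $z=i/a$ gives the scaling rule.

Next, let $q\in\mathscr P_{n+1}$ satisfy $\|q\|_p=1$ and $|q(i)|=e^{\lambda_{n+1}}$, and fix $\delta\in(0,1)$. By (9), the polynomial $(q(z)-q(i\delta))/(z-i\delta)\in\mathscr P_n$ has norm at most $e^{(\delta+o(1))\lambda_{n+1}}$. Its modulus at $i$ is eventually at least $\frac12e^{\lambda_{n+1}}$. Thus $(1-\delta-o(1))\lambda_{n+1}\le\lambda_n\le\lambda_{n+1}$.

Finally, the reciprocal of the smallest eigenvalue is the maximum of $\sum_k|c_k|^2$ over $q=\sum_{k\le n}c_kz^k$ with $\|q\|_p=1$. By Parseval's identity it is at most $\max_{|z|=1}K_n(z)$. By Cauchy–Schwarz it is at least $(1-b^2)K_n(ib)$ for $0<b<1$. Take $b=1-1/\lambda_n$ and use (9). ∎

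### A.4 Proof of Lemma 4

Put $\alpha:=(1-\varepsilon)\theta\in(0,1)$. We construct a polynomial that imitates $B^\alpha$.

Let $z_j$ be the zeros of $B$. The phase $\Theta(x):=\sum_j\arg(x-z_j)$ decreases strictly from $(n+1)\pi$ to $0$. For each integer $1\le k<\alpha(n+1)$, let $x_k$ solve $\alpha\Theta(x_k)=k\pi$. There are at most $n$ such points. Let $q(z):=c'\prod_k(z-x_k)$, with $c'>0$ chosen so that $|q(i)|=|B(i)|^\alpha$.

The function $\sum_k\arg(z-x_k)-\alpha\sum_j\arg(z-z_j)$ is bounded and harmonic on the upper half-plane, and its boundary values lie in $[-\pi,0]$. Hence $q/B^\alpha$ maps the upper half-plane into a half-plane whose boundary passes through $0$. By the Schwarz–Pick lemma, $\log|q/B^\alpha|$ is $1$-Lipschitz for the metric $|dz|/y$. Therefore
$$\frac y{|z+i|^2}\le\frac{|q(z)|}{|B(z)|^\alpha}\le\frac{|z+i|^2}y. \tag{28}$$

Since $q$ has real zeros, (28) and (8) give, for real $x$,
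$$|q(x)|^2\le|q(x+iy_x)|^2\le C_\varepsilon\lambda^3(1+x^2)^4e^{(1-\varepsilon^2)\theta V(x)}.$$
Using $V(x)\ge c|x|$, we obtain $\|q\|_w^2\le C_{\varepsilon,a}\lambda^3\theta^{-9}$. Now combine $K_n(z;w)\ge|q(z)|^2/\|q\|_w^2$ with the lower bound in (28). ∎

### A.5 Proof of Lemma 5

For $|y|=b$, let $q\in\mathscr P_n$ be extremal for $K_n(z;w)$. The function $u\mapsto(1-q(u)/q(z))/(z-u)$ lies in $\mathscr P_n$. Hence
$$d_n\big((z-\cdot)^{-1};w\big)\le b^{-1}K_n(z;w)^{-1/2}.$$

The function $\chi_R(z)=\int_{-R}^R\varphi(z-u)\,du$ is entire, and $|\chi_R(z)|\le e^{y^2/2}\chi_R(x)$. Represent $\chi_RF$ by Cauchy's integral over the lines $y=\pm b$. Since $d_n(\cdot\,;w)$ is a continuous seminorm on $L^2(w)$,
$$d_n(\chi_RF;w)\le Ca\int(1+x^2)\chi_R(x)K_n(x+ib;w)^{-1/2}dx .$$
Use $\chi_R\le1$ for $|x|\le2R$. For $|x|>2R$, use $K_n\ge1$ and $\chi_R(x)\le e^{-x^2/8}$. ∎
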